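# Undirected Graph Neural Networks Learn All Linear Maps with $\sqrt{n/2}$ Taps, and Cross-Covariance Graphs Need $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural tangent kernel (NTK) alignment suggests running a graph neural network (GNN) on the symmetrized cross-covariance of its inputs and outputs. In time series prediction, symmetrization removes the part of the dynamics that changes sign under time reversal. We ask whether a two-layer $\tanh$ GNN on an undirected graph can recover this part, and which graph does so with the fewest filter taps $K$. For white Gaussian inputs on $n$ nodes, we study the *loss floor*, the error that remains at infinite width and infinite training time. For a random linear target and $K\sim\kappa\sqrt n$, the least expected relative floor among graphs built from the cross-covariance tends to $\frac12\max(1-\kappa^2,0)$. Optimizing over all undirected graphs gives a smaller, sharp threshold of $\sqrt{n/2}$ taps. Above it, every linear map can be learned to any accuracy. Below it, every graph misses a constant fraction of a random linear map. For polynomial targets of odd degree $d\ge3$, the sharp threshold is $n^{d/(d+1)}$, and it is reached by graphs that ignore the data.

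## 1 Introduction

The NTK describes gradient descent in wide neural networks (Jacot et al., 2018). For a GNN, it depends on the graph shift operator (GSO) $S$, so it can guide the choice of graph. Khalafi, Sihag and Ribeiro (2023) developed this idea for symmetric GSOs. They maximized lower bounds on the alignment between the NTK and the labels, which controls the initial decrease of the loss. The resulting graphs are determined by
$$C_{XY}=\tfrac12\,\mathbb E[xy^{\sf T}+yx^{\sf T}],$$
written here in population form for an input $x$ and an output $y$.

**What symmetrization removes.** Suppose that $x$ and $y$ are consecutive samples of a whitened stationary Gaussian series. The best predictor is $Ax$, where $A=\mathbb E[yx^{\sf T}]$, and
$$A=C_{XY}+A_-,\qquad A_-=\tfrac12(A-A^{\sf T}).$$
Reversing time preserves $C_{XY}$ and negates $A_-$. A graph filter or linear GNN with a symmetric GSO computes a symmetric matrix, so its squared error is at least $\|A_-\|_F^2$. For a random $A$, this is about half of the signal.

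**GNNs and the loss floor.** A non-linear GNN need not obey this bound. We ask how many taps it requires to learn the whole target, and whether the cross-covariance is the right graph for that purpose. The table gives our answer. Each entry is necessary and sufficient, up to a factor $1+o(1)$, for learning all targets of the given type to any prescribed accuracy.

| The graph may depend on | Linear targets | Odd polynomials of degree $d\ge3$ |
|---|---|---|
| no data | $\sqrt n$ | $n^{d/(d+1)}$ |
| $C_{XY}$ | $\sqrt n$ | $n^{d/(d+1)}$ |
| the whole target | $\sqrt{n/2}$ | $n^{d/(d+1)}$ |

Earlier work on linear filter design and on GSO selection is reviewed in Appendix A.

**Contributions.** We consider the two-layer architecture of Khalafi et al. (2023).

- We determine the asymptotically optimal floor among all graphs built from $C_{XY}$. Rounding the eigenvalues of $C_{XY}$ attains it. With about $\sqrt n$ taps, this graph recovers almost all of $A_-$, although it is independent of $A_-$ (Theorem 1).
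- We determine the threshold for the best undirected graph in every odd degree, including the leading constant. The constructions use finite projective spaces. The lower bounds hold for all graphs simultaneously, at every width and for every training method (Theorem 2).

## 2 The NTK and the Loss Floor of Gradient Descent

Throughout, $x\sim\mathcal N(0,I_n)$. A target is a map $y:\mathbb R^n\to\mathbb R^n$ in the Hilbert space $L^2$ with norm $\|y\|^2=\mathbb E\|y(x)\|_2^2$. Independent centered label noise would add a constant to every loss, so we omit it. We identify a matrix $A$ with the map $x\mapsto Ax$, whose norm is $\|A\|_F$.

**Definition 1 (Two-layer GNN).** A GSO is a real symmetric $n\times n$ matrix $S$. A two-layer GNN with $K$ taps and width $F$ is a map
$$x\mapsto\frac1{\sqrt F}\sum_{j=1}^F H_j(S)\tanh\big(G_j(S)x\big),$$
where $G_j,H_j$ are real polynomials of degree less than $K$. We write $\mathcal H_K(S)$ for the $L^2$ closure of these maps over all widths.

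The network has no biases, so its output is odd. This is why we consider odd targets. Rescaling $S$ does not change $\mathcal H_K(S)$, so any normalization of $S$ is allowed.

Let $G$ have coefficient vector $g\in\mathbb R^K$, and put $c_{g,k}(x)=S^k\tanh(G(S)x)$. The infinite-width population NTK for training the second layer is
$$\Theta u=\sum_{k=0}^{K-1}\mathbb E_{g\sim\mathcal N(0,I)}\big[\langle u,c_{g,k}\rangle\,c_{g,k}\big].$$
Gradient descent from the zero function has residual $(I-\eta\Theta)^ty$ after $t$ steps. The alignment $\langle y,\Theta y\rangle$ describes the beginning of this process. We study its limit.

**Definition 2 (Loss floor).** $\mathcal R_K(S,y)=\operatorname{dist}^2\big(y,\mathcal H_K(S)\big)$.

**Proposition 1.** *If $0<\eta\|\Theta\|_{\sf op}\le1$, then $\|(I-\eta\Theta)^ty\|^2\to\mathcal R_K(S,y)$.*

Thus an upper bound on the floor is achieved in the limit of NTK training. A lower bound applies to every network in Definition 1, however it is trained.

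## 3 The Loss Floor Separates Cross-Covariance Graphs from Optimal Graphs

Node $a$ observes the vector $z_a(x)=\big(x_a,(Sx)_a,\dots,(S^{K-1}x)_a\big)$. It reads from and writes to the Krylov space
$$V_a=\operatorname{span}\{e_a,Se_a,\dots,S^{K-1}e_a\}.$$
At infinite width, the nodes can apply essentially any odd function to their observations, but all of them must apply the same one.

**Lemma 1 (Shared node functions).** *Let $\psi:\mathbb R^K\to\mathbb R$ be odd, Borel and of polynomial growth, and let $\deg H<K$. Then $x\mapsto\sum_a\psi(z_a(x))H(S)e_a$ belongs to $\mathcal H_K(S)$.*

For lower bounds we use Hermite expansions. Let $\mathcal P_d\subset L^2$ consist of the maps whose coordinates are combinations of Hermite polynomials of total degree exactly $d$. We use the standard isometry
$$\mathcal P_d\cong\mathbb R^n\otimes\operatorname{Sym}^d\mathbb R^n,\qquad v\,h_d(\langle w,x\rangle)\mapsto v\otimes w^{\otimes d},$$
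where $\|w\|_2=1$ and $h_d$ is the normalized Hermite polynomial. In particular, $\mathcal P_1$ is the space of matrices.

**Lemma 2 (Lower bound on the floor).** *Let $\mathcal L_d(S)=\sum_aV_a\otimes\operatorname{Sym}^dV_a$. For $y\in\mathcal P_d$,*
$$\mathcal R_K(S,y)\ge\operatorname{dist}^2\big(y,\mathcal L_d(S)\big).$$

The space $\mathcal L_d(S)$ lets each node use its own function. Our constructions imitate this freedom by arranging that $z_a(x)$ reveals the index $a$.

### 3.1 Loss Floor for Cross-Covariance Graphs

In this subsection, $A$ has independent $\mathcal N(0,1)$ entries. Then $C_{XY}=(A+A^{\sf T})/2$ and $\mathbb E\|A\|_F^2=n^2$.

**Definition 3 (Cross-covariance rule).** A cross-covariance rule is a GSO that is a measurable function of $C_{XY}$ and of randomness independent of $A$.

Such a GSO need not share the eigenvectors of $C_{XY}$. The definition covers the population versions of the graphs derived by Khalafi et al. (2023), and all graphs built from the inputs alone.

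We single out one rule, for $K/\sqrt n\to\kappa\in(0,\infty)$. Put $m=\lceil\log^2n\rceil$, and divide the ordered eigenvalues of $C_{XY}$ into $K$ consecutive bands. The first $m$ bands are singletons. The sizes of the others differ by at most one, so they are asymptotic to $\sqrt n/\kappa$. The *rounded cross-covariance* $S_{\sf rd}$ keeps the eigenvectors and replaces each eigenvalue by the mean of its band.

The two kinds of bands have different roles. The singletons identify the nodes.

**Lemma 3 (Node identification).** *Let $U$ be a Haar orthogonal $n\times n$ matrix, let $\xi\sim\mathcal N(0,I_m)$ be independent of it, and put $\zeta_a=(U_{ai}\xi_i)_{i\le m}$. There is an even Borel map $\hat a:\mathbb R^m\to\{1,\dots,n\}$, depending on $U$, such that*
$$\mathbb P\big(\hat a(\zeta_a)\ne a\text{ for some }a\big)\le n^2e^{-cm}$$
*for an absolute constant $c>0$ and all large $n$.*

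The large bands provide well-conditioned ways to move signal between frequencies.

**Lemma 4 (Transfer between bands).** *Let $U_1,U_2$ be disjoint blocks of $r,r'\sim\sqrt n/\kappa$ columns of a Haar orthogonal matrix. Define $Z:\mathbb R^n\to\mathbb R^{r\times r'}$ by $Zc=\sqrt n\,U_1^{\sf T}\operatorname{diag}(c)U_2$. For fixed $\tau\in(0,1)$, the expected number of singular values of $Z$ that are at least $\tau$ is at least*
$$\big(\min(1,\kappa^{-2})-9\tau-o(1)\big)n.$$

Together, these lemmas show that a dimension count is asymptotically tight.

**Theorem 1 (Optimal cross-covariance rule).**

*(a) For all $n$ and $K$, every cross-covariance rule satisfies*
$$\mathbb E\,\mathcal R_K(S,A)\ge\binom n2-n\binom K2.$$

*(b) If $K/\sqrt n\to\kappa\in(0,\infty)$, then*
$$n^{-2}\,\mathbb E\,\mathcal R_K(S_{\sf rd},A)\longrightarrow\tfrac12\max(1-\kappa^2,0).$$

**Remark 1.** The rounding is small: $\mathbb E\|S_{\sf rd}-C_{XY}\|_F^2=O(n^{3/2})$, whereas $\mathbb E\|C_{XY}\|_F^2\sim n^2/2$. The improvement from $\frac12$ to $\frac12\max(1-\kappa^2,0)$ is impossible without the non-linearity.

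### 3.2 Loss Floor for Optimal Graphs

We now allow arbitrary GSOs. Let $D=\operatorname{diag}(1,\dots,n)$, and consider $S=D+\varepsilon B$ with $B$ symmetric. The ratio $(Sx)_a/x_a$ is usually close to $a$, so it identifies the node. For $K\ge2$, define
$$W_a(B)=\{\alpha e_a+p(D)Be_a:\ \alpha\in\mathbb R,\ \deg p\le K-2\}.$$

**Lemma 5 (Weak coupling).** *Let $y$ be a finite sum of maps $x\mapsto w_0\prod_{i=1}^j\langle w_i,x\rangle$. Suppose that in each term $j$ is odd and $w_0,\dots,w_j$ lie in a common space $W_a(B)$. Then $\mathcal R_K(D+\varepsilon B,y)\to0$ as $\varepsilon\downarrow0$.*

Suppose that $B$ is the adjacency matrix of a simple graph of maximum degree at most $K-1$. For adjacent nodes $a\sim b$, put
$$\ell_{ab}(t)=\prod_{c\sim a,\ c\ne b}\frac{t-c}{b-c}.\tag{1}$$
Then $\deg\ell_{ab}\le K-2$ and $\ell_{ab}(D)Be_a=e_b$. Hence $W_a(B)$ contains $e_b$ for every $b$ in the closed neighborhood of $a$. The choice of graph becomes a covering problem.

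**Lemma 6 (Covering graphs).** *Fix $d\ge1$. There are simple graphs on $n$ nodes, of maximum degree at most $(1+o(1))n^{d/(d+1)}$, in which any $d+1$ nodes lie in a common closed neighborhood.*

A vector monomial $x_{b_1}\cdots x_{b_j}e_{b_0}$ with $j\le d$ involves at most $d+1$ nodes. Lemmas 5 and 6 therefore give the following.

**Corollary 1 (Graphs that ignore the data).** *Fix $d\ge1$ and $\delta>0$. For large $n$ and $K\ge(1+\delta)n^{d/(d+1)}$, there is one matrix $B$ such that $\mathcal R_K(D+\varepsilon B,y)\to0$ as $\varepsilon\downarrow0$, for every odd polynomial map $y$ of degree at most $d$.*

For linear targets, this construction uses a graph of diameter two, so that neighborhoods cover every entry of $A$. The next lemma shows that covering about half of the entries is enough. The other half can be stored in small changes to the edge weights.

**Lemma 7 (Storing half of the target in the graph).** *Let $n\ge4$. Suppose there is a graph on $\lfloor n/2\rfloor$ nodes with diameter at most two and maximum degree $\Delta$. Let $K\ge\Delta+2$ if $n$ is even, and $K\ge\Delta+3$ if $n$ is odd. Then $\inf_S\mathcal R_K(S,A)=0$ for every $A\in\mathbb R^{n\times n}$.*

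Our main result states that these constructions are asymptotically optimal. Put
$$K_1(n)=\sqrt{n/2},\qquad K_d(n)=n^{d/(d+1)}\quad(d=3,5,\dots).$$

**Theorem 2 (Sharp threshold).** *Fix an odd $d\ge1$ and $\delta\in(0,1)$. There is $c=c(d,\delta)>0$ such that the following hold for all large $n$.*

*(a) If $K\ge(1+\delta)K_d(n)$, then $\inf_S\mathcal R_K(S,y)=0$ for every odd polynomial map $y$ of degree at most $d$.*

*(b) Let $y$ be a standard Gaussian vector in $\mathcal P_d$, so that $\mathbb E\|y\|^2=N:=n\binom{n+d-1}{d}$. If $K\le(1-\delta)K_d(n)$, then with probability at least $1-e^{-N}$,*
$$\inf_S\mathcal R_K(S,y)\ge cN.$$

**Remark 2 (The value of the data).** With slightly more than $\sqrt{n/2}$ taps, a suitable graph makes the floor of any linear target arbitrarily small. Every cross-covariance rule still loses nearly a quarter of a random one in expectation. Knowing $C_{XY}$ does not lower the threshold for complete learning, while knowing $A$ lowers it by a factor of $\sqrt2$. For $d\ge3$, no knowledge of the target changes the leading term.

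## 4 An Example with 100 Nodes

The experiments of Khalafi et al. (2023) use $n=100$ nodes. Our finite-size statements already give a separation at that size. The Hoffman–Singleton graph has 50 nodes, degree 7 and diameter two (Hoffman and Singleton, 1960). By Lemma 7, nine taps suffice to learn every $100\times100$ matrix to any accuracy.

With the same nine taps, Theorem 1(a) gives every cross-covariance rule an expected floor of at least $4950-3600=1350$. This is $13.5\%$ of the expected energy of a Gaussian target.

## 5 Reproducibility Statement

**Theoretical Proofs.** Appendix C contains the proofs and states the published results on which they depend. No claim relies on numerical experiments. Limitations are discussed in Appendix B.

## References

- Y. Abbahaddou. Which graph shift operator? A spectral answer to an empirical question. arXiv:2602.06557, 2026.
- N. Alon and M. Krivelevich. Constructive bounds for a Ramsey-type problem. *Graphs and Combinatorics* 13, 1997.
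- S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. *Proc. Amer. Math. Soc.* 133:965–974, 2005.
- D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.
- W. G. Brown. On graphs that do not contain a Thomsen graph. *Canad. Math. Bull.* 9, 1966.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- P. Erdős, A. Rényi and V. T. Sós. On a problem of graph theory. *Studia Sci. Math. Hungar.* 1, 1966.
- F. Gama, B. Anderson and S. Sojoudi. Node-variant graph filters in graph neural networks. arXiv:2106.00089, 2021.
- A. Hoffman and R. Singleton. On Moore graphs with diameters 2 and 3. *IBM J. Res. Dev.* 4, 1960.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
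- S. Khalafi, S. Sihag and A. Ribeiro. Neural tangent kernels motivate graph neural networks with cross-covariance graphs. arXiv:2310.10791, 2023. Conference version in *ICML*, 2024.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.
- A. Najafgholizadeh and M. Afsharchi. Approximation limits of spectral graph neural networks on periodic lattices. arXiv:2610.22713, 2026.
- M. Pacini, G. Santin, B. Lepri and S. Trivedi. On universality classes of equivariant networks. *NeurIPS*, 2025.
- S. Segarra, A. Marques and A. Ribeiro. Optimal graph-filter design and applications to distributed linear network operators. *IEEE Trans. Signal Process.* 65, 2017.
- T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.* 38, 2010.
- X. Wang and M. Zhang. How powerful are spectral graph neural networks. *ICML*, 2022.
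- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## Appendix A: Additional Literature Review

**Implementing operators with graph filters.** The closest earlier question is that of Segarra et al. (2017), who design filters and shifts to implement a given matrix. Their node-variant filters $\sum_kD_kS^k$, with diagonal $D_k$, have $nK$ coefficients. Even with a free symmetric $S$, a parameter count requires $K\ge(n-1)/2$ to reach all matrices. Our space $\mathcal L_1(S)$ consists of the two-sided sums $\sum_{k,l}S^kD_{kl}S^l$, which explains the square root. Gama et al. (2021) approximate activation functions by node-variant filters. We go in the opposite direction and obtain node-dependent coefficients from a shared activation.

**Expressivity and choice of graph.** Wang and Zhang (2022) give conditions under which a linear spectral GNN produces any output from a fixed input. Pacini et al. (2025) characterize the closure of shallow invariant networks by differential constraints. Najafgholizadeh and Afsharchi (2026) compute error floors on a fixed periodic lattice. Abbahaddou (2026) poses risk minimization over the GSO and proposes a criterion for ranking candidates. To our knowledge, the number of taps needed after optimizing the graph has not been determined before.

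**Techniques.** Node identifiers are known to increase GNN expressivity (Loukas, 2020). Here they are inferred from the signal. Lemma 6 adapts the polarity graphs of Erdős, Rényi and Sós (1966) and Brown (1966), and their higher-dimensional versions (Alon and Krivelevich, 1997). The limits in Lemma 7 are in the spirit of border rank (Bini, 1980). Lower bounds by counting sign patterns go back to Warren (1968), and Maiorov (1999) used them for ridge functions.

## Appendix B: Discussion

Our results concern population loss with white Gaussian inputs. We give no bounds on width, sample size or training time. The graphs of Section 3.2 use self-loops and weights at very different scales, and they depend on the desired accuracy. Training on them may be slow. Our conclusions are therefore compatible with the advantage of cross-covariance graphs early in training.

Symmetry matters as well: the directed GSO $S=A$ fits a linear target with two taps. Finally, for the unrounded choice $S=C_{XY}$, we prove only lower bounds. Its exact asymptotic floor remains open.

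## Appendix C: Additional Proofs

We use two standard facts about an $n\times s$ standard Gaussian matrix $G$, where $s\le n$. Put $\Lambda=(G^{\sf T}G/n)^{-1/2}$.

**(G1)** By rotational invariance, $n^{-1/2}G\Lambda$ is distributed as $s$ columns of a Haar orthogonal matrix.

**(G2)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt s+t$ of $\sqrt n$ (Davidson and Szarek, 2001).

### C.1 Proof of Proposition 1

We have $\langle u,\Theta u\rangle=\sum_k\mathbb E_g\langle u,c_{g,k}\rangle^2$, and each inner product is continuous in $g$. Thus $\Theta$ is positive semidefinite and $\ker\Theta=\mathcal H_K(S)^\perp$. It is bounded because $\tanh$ is bounded. By the spectral theorem, $(I-\eta\Theta)^ty$ converges to the projection of $y$ onto $\ker\Theta$. ∎

### C.2 Proof of Lemma 1

Let $\mu$ be the sum over $a$ of the laws of $z_a(x)$. It is a finite sum of centered, possibly degenerate, Gaussian measures. The map
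$$\psi\mapsto\sum_a\psi(z_a(\cdot))H(S)e_a$$
is bounded from $L^2(\mu)$ to $L^2$. It sends $\tanh\langle g,\cdot\rangle$ to $H(S)\tanh(G(S)x)$. It suffices to show that the functions $\tanh\langle g,\cdot\rangle$ span a dense subspace of the odd functions in $L^2(\mu)$.

Let $u$ be odd and orthogonal to all of them. Differentiate the identity
$$\int u(z)\tanh(t\langle g,z\rangle)\,d\mu(z)=0$$
repeatedly at $t=0$. This is allowed because all derivatives of $\tanh$ are bounded. Every odd Taylor coefficient of $\tanh$ is nonzero, so $\int u\,\langle g,z\rangle^j\,d\mu=0$ for odd $j$. For even $j$, the same holds by parity.

Hence all moments of $u\,d\mu$ vanish. Gaussian tails make its Fourier transform entire, so the transform is zero and $u=0$. ∎

### C.3 Proof of Lemma 2

Write
$$c_{g,k}(x)=\sum_aS^ke_a\,\tanh\langle w_a,x\rangle,\qquad w_a=G(S)e_a\in V_a.$$
For $w_a\neq0$, expand $\tanh\langle w_a,x\rangle$ in the functions $h_j(\langle w_a,x\rangle/\|w_a\|_2)$. The projection of the $a$-th term onto $\mathcal P_d$ is then a multiple of $S^ke_a\otimes w_a^{\otimes d}\in\mathcal L_d(S)$. Since $\mathcal L_d(S)$ is closed, it contains the projection of all of $\mathcal H_K(S)$. The projection fixes $y$ and does not increase distances. ∎

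### C.4 Proof of Lemma 3

Almost surely, all entries of $U$ are nonzero. Given $U$, let $p_a$ be the density of $\zeta_a$. Let $\hat a(z)$ be the least index maximizing $p_a(z)$. The densities are even, so $\hat a$ is even. For $b\ne a$,
$$\mathbb P\big(\hat a(\zeta_a)=b\mid U\big)\le\int\sqrt{p_ap_b}=\prod_{i\le m}\beta(U_{ai},U_{bi}),\qquad \beta(s,t)=\sqrt{\frac{2|st|}{s^2+t^2}}.$$
The function $\beta$ is at most one, scale invariant, and continuous away from zero. Its mean $\beta_0$ under the standard Gaussian on $\mathbb R^2$ is less than one.

By (G1) applied to $U^{\sf T}$, we may write $(U_{ai},U_{bi})^{\sf T}=n^{-1/2}\Lambda\gamma_i$ with independent standard Gaussians $\gamma_i\in\mathbb R^2$. Uniform continuity on the circle gives an absolute $\varepsilon_0>0$ such that
$$\|\Lambda-I\|_{\sf op}\le\varepsilon_0\quad\Longrightarrow\quad\beta(\Lambda\gamma)\le\beta(\gamma)+\tfrac12(1-\beta_0)\ \text{ for all }\gamma\ne0.$$
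The expected product is therefore at most
$$\Big(\frac{1+\beta_0}2\Big)^m+\mathbb P\big(\|\Lambda-I\|_{\sf op}>\varepsilon_0\big).$$
The last term is exponentially small in $n$ by (G2). Summing over $a$ and $b$ completes the proof. ∎

### C.5 Proof of Lemma 4

**A Gaussian model.** Let $Z_0$ have columns $n^{-1/2}g_a\otimes g_a'$, where $g_a\in\mathbb R^r$ and $g_a'\in\mathbb R^{r'}$ are independent standard Gaussians. Put $p=rr'$ and $n'=\lfloor(1-\tau)\min(p,n)\rfloor$, and consider the first $n'$ columns.

The squared distance from column $a$ to the span of the other $n'-1$ columns is $q_a/n$, where $q_a=\|\Pi(g_a\otimes g_a')\|_2^2$. Here $\Pi$ is an orthogonal projection of rank at least $\tau p$, independent of $(g_a,g_a')$. Conditionally on $\Pi$, the mean of $q_a$ is $\operatorname{rank}\Pi$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$ bounds its variance by
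$$4\,\mathbb E\big[\|g_a\|_2^2\|g'_a\|_2^4+\|g_a\|_2^4\|g'_a\|_2^2\big]=O(n^{3/2}).$$
By Chebyshev's inequality, $q_a\ge\tau p/2$ with probability $1-O(n^{-1/2})$.

Keep the columns with $q_a\ge\tau p/2$. They are linearly independent, and their expected number is $n'-o(n)$. Deleting the other columns only increases the distances.

For a matrix with independent columns, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each column to the span of the others (Tao and Vu, 2010). Thus the retained matrix satisfies
$$\sum_j\sigma_j^{-2}\le n'\cdot\frac{2n}{\tau p}\le\frac{2n}\tau.$$
At most $8\tau n$ of its singular values are below $2\tau$. Restoring columns does not decrease singular values. In expectation, $Z_0$ therefore has at least $n'-8\tau n-o(n)$ singular values that are at least $2\tau$.

**Comparison with Haar columns.** Apply (G1) to the matrix with rows $\gamma_a=(g_a,g_a')$. Column $a$ of $Z-Z_0$ is then a subvector of $n^{-1/2}(\Lambda\otimes\Lambda-I)(\gamma_a\otimes\gamma_a)$. Hence
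$$\|Z-Z_0\|_F^2\le\|\Lambda\otimes\Lambda-I\|_{\sf op}^2\cdot\frac1n\sum_a\|\gamma_a\|_2^4.$$
The first factor tends to zero in probability by (G2), and the second has mean $O(n)$.

Mirsky's inequality states that $\sum_j(\sigma_j(Z)-\sigma_j(Z_0))^2\le\|Z-Z_0\|_F^2$. So the number of singular values that move by at least $\tau$ is $o(n)$ in probability. It is at most $n$, so its mean is also $o(n)$. Finally, $n'\ge(\min(1,\kappa^{-2})-\tau-o(1))n$. ∎

### C.6 Proof of Theorem 1

Write $C=C_{XY}$. The matrix $A_-$ is independent of $C$. It is a standard Gaussian vector in the $\binom n2$-dimensional space of antisymmetric matrices.

**Part (a).** The antisymmetric parts of the matrices in $V_a\otimes V_a$ form a space of dimension at most $\binom K2$. By Lemma 2, the floor is at least the squared distance from $A_-$ to the sum of these spaces. This sum is independent of $A_-$ and has dimension at most $n\binom K2$. The expected squared distance from a standard Gaussian vector to a fixed subspace is its codimension, which proves (a).

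**Part (b).** The lower bound follows from (a). For the upper bound, fix $\tau\in(0,1)$ and write $S=S_{\sf rd}$.

The law of $C$ is orthogonally invariant, and its eigenvalues are almost surely distinct. With random column signs, its ordered eigenvector matrix $U$ is Haar distributed. Let $U_k$ be the block of band $k$, and put $\Pi_k=U_kU_k^{\sf T}$. Since $S$ has $K$ distinct eigenvalues, each $\Pi_k$ is a polynomial in $S$ of degree less than $K$.

*The symmetric part.* The bands have size $O(\sqrt n)$, and their widths sum to at most $2\|C\|_{\sf op}$. Using (G2),
$$\mathbb E\|C-S\|_F^2\le O(\sqrt n)\,\mathbb E\|C\|_{\sf op}^2=O(n^{3/2}).\tag{2}$$
By Lemma 1, the map $x\mapsto Sx$ belongs to $\mathcal H_K(S)$.

*The antisymmetric part.* For $m<k<l\le K$, let $Z_{kl}$ be the map of Lemma 4 for $U_k,U_l$. Let $\mathcal E_{kl}$ be the span of its left singular vectors with singular value at least $\tau$. Let $X_{kl}$ be the projection of $U_k^{\sf T}A_-U_l$ onto $\mathcal E_{kl}$, and set
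$$\hat A=\sum_{m<k<l}\big(U_kX_{kl}U_l^{\sf T}-U_lX_{kl}^{\sf T}U_k^{\sf T}\big).$$
This is the orthogonal projection of $A_-$ onto a space of antisymmetric matrices of dimension $\sum\dim\mathcal E_{kl}$, determined by $U$. The large bands have at most two sizes, so Lemma 4 applies uniformly to the $\binom{K-m}2\sim\kappa^2n/2$ pairs. It gives
$$n^{-2}\,\mathbb E\|A_--\hat A\|_F^2\le\tfrac12\max(1-\kappa^2,0)+\tfrac92\kappa^2\tau+o(1).\tag{3}$$

*Implementation by the GNN.* Write $X_{kl}=Z_{kl}c_{kl}$ with $\|c_{kl}\|_2\le\|X_{kl}\|_F/\tau$. Let $T_a$ be the $K\times n$ matrix with rows $e_a^{\sf T}\Pi_k$, so that $\|T_a\|_F=1$. Let $M_a$ be the antisymmetric matrix with $(M_a)_{kl}=\sqrt n\,(c_{kl})_a$ for $m<k<l$ and zeros in its first $m$ rows. Then
$$\hat A=\sum_aT_a^{\sf T}M_aT_a,\qquad\|M_a\|_F\le\sqrt n\,\|A_-\|_F/\tau.$$
The first $m$ entries of $T_ax$ form the vector $\zeta_a$ of Lemma 3, with $\xi_i=(U^{\sf T}x)_i$. Define
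$$u(x)=\sum_aT_a^{\sf T}M_{\hat a(\zeta_a)}T_ax.$$
The vector $T_ax$ is a linear function of $z_a(x)$, and this function is the same for all $a$. Since $\hat a$ is even, Lemma 1 applied to each output filter $\Pi_k$ gives $u\in\mathcal H_K(S)$.

If all nodes are identified correctly, then $u(x)=\hat Ax$. In every case,
$$\|u(x)-\hat Ax\|_2\le2n^{3/2}\tau^{-1}\|A_-\|_F\|x\|_2.$$
The right side has a fourth moment that is polynomial in $n$. By Lemma 3, the failure probability is smaller than every inverse power of $n$. Cauchy–Schwarz therefore gives $\mathbb E\|u-\hat A\|^2\to0$.

Finally, as elements of $L^2$,
$$A-(S+u)=(C-S)+(A_--\hat A)+(\hat A-u).$$
Apply the triangle inequality in the joint $L^2$ norm, together with (2) and (3). Letting $n\to\infty$ and then $\tau\to0$ proves (b). ∎

### C.7 Proof of Lemma 5

Since $\mathcal H_K(S)$ is a vector space, it suffices to treat one term. Write $w_i=\alpha_ie_a+p_i(D)Be_a$ and $S=D+\varepsilon B$. Define
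$$G_i(t)=\alpha_i+\varepsilon^{-1}(t-a)p_i(t),$$
with coefficient vector $g_i\in\mathbb R^K$. Because $(S-aI)e_a=\varepsilon Be_a$,
$$G_i(S)e_a=\alpha_ie_a+p_i(S)Be_a\longrightarrow w_i.$$
For $z=(z^0,\dots,z^{K-1})$, put
$$\Omega=\{z:\ |z^0|\ge\sqrt\varepsilon,\ |z^1-az^0|<|z^0|/2\},\qquad\psi(z)=1_\Omega(z)\prod_{i=1}^j\langle g_i,z\rangle.$$
The function $\psi$ is odd. By Lemma 1, the map $\sum_b\psi(z_b(x))G_0(S)e_b$ belongs to $\mathcal H_K(S)$. At node $b$ we have $z^0=x_b$ and
$$z^1-az^0=(b-a)x_b+\varepsilon(Bx)_b.$$

For $b=a$, the indicator tends to one almost surely. Also, $\langle g_i,z_a(x)\rangle=\langle G_i(S)e_a,x\rangle$ by symmetry of $S$. By dominated convergence, this summand tends to $w_0\prod_{i=1}^j\langle w_i,x\rangle$ in $L^2$.

For $b\ne a$, membership in $\Omega$ forces $|(Bx)_b|>1/(2\sqrt\varepsilon)$. This event has probability at most $2e^{-c/\varepsilon}$, where $c>0$ depends on $B$. The summand vanishes outside this event and is bounded by $O(\varepsilon^{-j-1})\|x\|_2^j$ on it. By Cauchy–Schwarz, it tends to zero in $L^2$. ∎

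### C.8 Proof of Lemma 6

Let $q$ be the largest prime with $n_0:=1+q+\dots+q^{d+1}\le n$. The prime number theorem gives $q\sim n^{1/(d+1)}$ and $n-n_0=o(n)$.

The projective space of $\mathbb F_q^{d+2}$ has $n_0$ points and $n_0$ hyperplanes. Each hyperplane has $h=1+q+\dots+q^d$ points. Label $n_0$ nodes bijectively by the points, and give the other nodes independent uniform labels. Join two distinct nodes when their labels are orthogonal for the standard bilinear form.

Any $d+1$ labels are orthogonal to a common point, because they impose $d+1$ linear equations in $d+2$ unknowns. The closed neighborhood of a node labeled by that point contains all $d+1$ nodes.

The number $X$ of extra labels in a fixed hyperplane is binomial with mean $\nu=(n-n_0)h/n_0=o(q^d)$. Since $\mathbb Ee^X\le e^{2\nu}$, we have $\mathbb P(X\ge2\nu+\sqrt q)\le e^{-\sqrt q}$. For large $n$, a union bound over the hyperplanes gives a labeling in which all degrees are at most $h+2\nu+\sqrt q=(1+o(1))q^d$. ∎

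### C.9 Proof of Lemma 7

**The base graph.** Put $h=\lfloor n/2\rfloor$. Place one copy of the given graph on the *left* nodes $1,\dots,h$. Place another on the *right* nodes $i'=h+i$, and join each $i$ to $i'$. If $n$ is odd, add a left node $o=n$, joined to node $1$ and to the neighbors of $1$ in the left copy. All degrees are at most $K-1$. Let $B_0$ be the adjacency matrix.

Call a pair of nodes *near* if their distance is at most two, and *far* otherwise. Pairs on the same side are near. Up to order, the far pairs are

- $(i,j')$ with $i\ne j$ and $i\not\sim j$;
- $(o,j')$ with $j\not\sim o$, when $n$ is odd.

**Matrices available in the limit.** Let $B_s=B_0+sE$, where the symmetric matrix $E$ will be chosen below. Put $\mathcal M_s=\sum_aW_a(B_s)\otimes W_a(B_s)$. Let $\mathcal M$ be the vector space of all limits $\lim_{s\downarrow0}M_s$ with $M_s\in\mathcal M_s$.

By Lemma 5, $\inf_S\mathcal R_K(S,M)=0$ for $M\in\mathcal M_s$. The same holds for $M\in\mathcal M$, because $\sqrt{\mathcal R_K(S,\cdot)}$ is 1-Lipschitz for every $S$. It remains to choose $E$ so that $A\in\mathcal M$.

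With the polynomials (1) of the base graph, for $a\sim b$ we have
$$\ell_{ab}(D)B_se_a=e_b+s\,\ell_{ab}(D)Ee_a\in W_a(B_s).$$
Also $e_a\in W_a(B_s)$. Every near pair lies in a closed neighborhood, so $\mathcal M$ contains every matrix supported on near pairs.

For $b\ne o$, let $\bar b$ be the partner of $b$ in the other copy. Put
$$\lambda_b=\ell_{\bar bb},\qquad r_b=\lambda_b(D)Ee_{\bar b}.$$
Then $e_b+sr_b\in W_{\bar b}(B_s)$ and $(r_b)_c=\lambda_b(c)E_{\bar bc}$. Moreover,
$$\lambda_b(c)\ne0\quad\text{whenever }c\not\sim\bar b.\tag{4}$$
The matrices $e_be_b^{\sf T}$ and $e_ie_{i'}^{\sf T}$ can each be approximated at two different nodes. Subtracting the two versions shows that $\mathcal M$ contains
$$P_b=\lim_{s\downarrow0}\frac{(e_b+sr_b)(e_b+sr_b)^{\sf T}-e_be_b^{\sf T}}s=e_br_b^{\sf T}+r_be_b^{\sf T},$$
$$Q_i=\lim_{s\downarrow0}\frac{e_i(e_{i'}+sr_{i'})^{\sf T}-(e_i+sr_i)e_{i'}^{\sf T}}s=e_ir_{i'}^{\sf T}-r_ie_{i'}^{\sf T}.$$
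For $\theta\in\mathbb R^h$, set $P=\sum_i\theta_i(P_i+P_{i'})$ and $Q=\sum_i\theta_iQ_i$. The matrix $P$ is symmetric. Every entry of $Q$ with a right row index and a left column index is zero.

**Matching the far entries.** Let $i<j\le h$ with $i\not\sim j$. Then
$$P_{j'i}=\theta_i\lambda_i(j')E_{i'j'}+\theta_j\lambda_{j'}(i)E_{ij},$$
$$P_{i'j}=\theta_j\lambda_j(i')E_{i'j'}+\theta_i\lambda_{i'}(j)E_{ij}.$$
As a system in $(E_{i'j'},E_{ij})$, this has determinant
$$\theta_i^2\lambda_i(j')\lambda_{i'}(j)-\theta_j^2\lambda_j(i')\lambda_{j'}(i).\tag{5}$$
For every far pair $(i,j')$,
$$Q_{ij'}=\big(\theta_i\lambda_{i'}(j')-\theta_j\lambda_j(i)\big)E_{ij'}.\tag{6}$$
For every far pair $(o,j')$,
$$P_{j'o}=\theta_j\lambda_{j'}(o)E_{oj},\qquad Q_{oj'}=-\theta_j\lambda_j(o)E_{oj'}.\tag{7}$$

By (4), all values of $\lambda$ in (5)–(7) are nonzero. The determinants (5) and the coefficients in (6) and (7) are therefore finitely many nonzero polynomials in $\theta$. Fix $\theta$ at which none vanishes.

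First choose the same-side entries of $E$ so that $P_{cb}=A_{cb}$ for every far pair with $b$ left and $c$ right. This is possible because the systems above are invertible and involve disjoint sets of unknowns.

Next choose the cross entries of $E$, using (6) and (7), so that $Q_{bc}=A_{bc}-A_{cb}$ for these pairs. This does not change the far entries of $P$. Set all unused entries of $E$ to zero.

Since $P_{bc}=P_{cb}$ and $Q_{cb}=0$, the matrix $A-P-Q$ is supported on near pairs. Hence $A\in\mathcal M$. ∎

### C.10 Proof of Theorem 2

**Part (a).** For $d\ge3$, use Corollary 1. For $d=1$, Lemma 6 gives a graph on $\lfloor n/2\rfloor$ nodes with diameter at most two and maximum degree at most $(1+o(1))\sqrt{n/2}$. Apply Lemma 7.

**Part (b).** We use the following theorem of Basu, Pollack and Roy (2005). Let a real algebraic set in $\mathbb R^k$ have dimension $k'$ and be defined by polynomials of degree at most $\rho$. On this set, $s$ polynomials of degree at most $\rho$ realize at most
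$$\sum_{j=0}^{k'}\binom sj4^j\rho(2\rho-1)^{k-1}\tag{8}$$
sign vectors in $\{-1,0,1\}^s$.

*A parametrization of bounded degree.* Parametrizing by the entries of $S$ would give a degree that grows with $K$. We avoid this by treating the frequency responses as free variables. For $U\in O(n)$ and $\pi_0,\dots,\pi_{K-1}\in\mathbb R^n$, put $v_{al}=U\operatorname{diag}(\pi_l)U^{\sf T}e_a$. Define
$$\Psi(U,\pi,M)=\sum_a\sum_{l_0}\sum_{l_1\le\dots\le l_d}M_{a,l_0,\dots,l_d}\;v_{al_0}\otimes\operatorname{sym}(v_{al_1}\otimes\dots\otimes v_{al_d}).$$
This polynomial map has degree at most $\rho=3d+4$. Its image $\mathcal Z\subset\mathcal P_d$ contains $\mathcal L_d(S)$ for every symmetric $S$: take $U$ to diagonalize $S$, and let $\pi_l$ list the $l$-th powers of the eigenvalues. By Lemma 2,
$$\inf_S\mathcal R_K(S,y)\ge\operatorname{dist}^2(y,\mathcal Z).$$

The array $M$ has $p=nK\binom{K+d-1}d$ entries. The domain of $\Psi$ is cut out by $U^{\sf T}U=I$, and
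$$k=n^2+nK+p,\qquad k'=\binom n2+nK+p.$$
For $d=1$, we have $k'/N\le\frac12+\frac12(1-\delta)^2+o(1)$. For $d\ge3$, we have $k'/N\le(1-\delta)^{d+1}+o(1)$. In both cases, for large $n$,
$$k'\le(1-\delta/2)N,\qquad k\le2N.$$

*Counting cells.* Choose orthonormal coordinates on $\mathcal P_d$, and let $\Phi$ be the standard normal distribution function. For an integer $L\ge2$, define
$$\iota(u)=\big(\lfloor L\Phi(u_i)\rfloor\big)_{i\le N}\in\{0,\dots,L-1\}^N.$$
The vector $\iota(y)$ is uniformly distributed on this set.

On $\mathcal Z$, the value of $\iota$ is determined by the signs of the polynomials $\Psi_i-\Phi^{-1}(l/L)$, where $i\le N$ and $1\le l<L$. There are fewer than $NL$ of them. We have
$$\sum_{j\le k'}\binom{NL}j4^j\le(4L)^{k'}(1+1/L)^{NL}\le L^{k'}(4e)^N.$$
Also $\rho(2\rho-1)^{k-1}\le(4\rho^2)^N$. Thus (8) gives
$$|\iota(\mathcal Z)|\le L^{k'}(16e\rho^2)^N.$$

Suppose that $\|y-u\|\le\sqrt N/L$ for some $u\in\mathcal Z$. Since $\Phi$ is 1-Lipschitz,
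$$\|\iota(y)-\iota(u)\|_1\le L\|y-u\|_1+N\le2N.$$
At most $2^N\binom{3N}N\le16^N$ vectors in $\mathbb Z^N$ have $\ell_1$ norm at most $2N$. Therefore
$$\mathbb P\big(\operatorname{dist}^2(y,\mathcal Z)<N/L^2\big)\le\frac{16^N|\iota(\mathcal Z)|}{L^N}\le\big(256e\rho^2L^{-\delta/2}\big)^N.$$
For $L=\lceil(16e\rho)^{4/\delta}\rceil$, the right side is at most $e^{-N}$. This proves (b) with $c=L^{-2}$. ∎
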